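# Exponentially Tighter Bounds on the Classical Congruence Relation for Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical congruence relation of a Büchi automaton with $n$ states has at most $3^{n^2}$ classes. We ask whether 3 is the right base, and show that for the usual state-based acceptance it is not. For all sufficiently large $n$ and over every alphabet, the index is less than $2.96^{n^2}$. Nor is the right base 2: automata with two letters and one accepting state reach the index $3^{2n^2/3-O(n)}$, which exceeds $2.08^{n^2}$ for large $n$, even for the syntactic congruence of their language. The exact base remains open. The same arguments show that, for large $n$, the largest semigroup generated by two Boolean $n\times n$ matrices has between $1.58^{n^2}$ and $1.98^{n^2}$ elements.

## 1 Introduction

Büchi [4] complemented nondeterministic automata on infinite words (NBWs) by sorting finite words into the classes of a congruence relation. In the form due to Sistla, Vardi, and Wolper [14] and Thomas [16], this *classical congruence* records one of three answers for each pair of states: the word labels no run between them, it labels only runs that avoid the accepting states, or it labels a run through an accepting state. An NBW with $n$ states therefore has at most $3^{n^2}$ classes. These classes are the objects explored in Ramsey-based containment checking [1], and their number bounds the size of finite automata for ultimately periodic words [5, 11]. See [17] for the history of the method.

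Li, Tsay, Turrini, Vardi, and Zhang [12] study how far this relation can be coarsened. They obtain right congruences of index $2^{O(n\log n)}$ by keeping a preorder on the states. For the classical congruence, and for their right congruences based on the subset construction, their upper bound remains $3^{n^2}$. Their lower bound for the classical congruence is factorial. The best lower bounds we know of are due to Fleischer and Kufleitner [7]: $2^{n^2}$ over an alphabet that grows with $n$, and about $2^{n^2/4}$ over two letters. Both come from reachability alone.

This leaves a basic question: *how much does the third answer contribute?* If acceptance is placed on transitions, then every table of answers can be made a letter, and $3^{n^2}$ is attained. With accepting *states*, a letter offers only $2^{n^2}$ tables, and all others have to be built by longer words. One may expect that long words build almost all tables, up to a factor $2^{o(n^2)}$. One may equally expect that they add only such a factor. We show that both expectations are wrong.

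*Contribution.* First, we prove that for large $n$ the classical congruence of every $n$-state NBW with state-based acceptance has fewer than $2.96^{n^2}$ classes (Theorem 2). To our knowledge, this is the first reduction of the base 3. Second, we give NBWs with two letters and one accepting state whose index is at least $3^{2n^2/3-O(n)}$ (Theorem 3). This is exponentially more than the number of all reachability relations. Third, we transfer both bounds to the syntactic congruence and to automata for ultimately periodic words (Corollary 1). Finally, we apply the method to Boolean matrices. For two generators we raise the exponent of the lower bound from $n^2/4$ to $2n^2/3-O(n)$, and we show that, for large $n$, even $2^{n^2/4}$ generators produce fewer than $1.98^{n^2}$ matrices (Theorem 4).

Our upper and lower bounds do not match. Full proofs are given in Appendix A.

## 2 Preliminaries

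*NBWs.* An NBW over a finite alphabet $\Sigma$ is a tuple $\mathcal A=(Q,I,\delta,F)$ with initial states $I\subseteq Q$, transition function $\delta\colon Q\times\Sigma\to2^Q$, and accepting states $F\subseteq Q$. We extend $\delta$ to sets and words as usual. The language $\mathcal L(\mathcal A)$ consists of the infinite words having a run from $I$ that visits $F$ infinitely often. We let $n=|Q|$ and $[n]=\{1,\dots,n\}$.

*Matrices.* Let $d\in\{1,2\}$, $K=\{0,\dots,d\}$, and $b=d+1$. **All logarithms are to base $b$.** For $x,y\in K$ let $x\oplus y=\max(x,y)$. Let $x\otimes y=0$ if $x=0$ or $y=0$, and $x\otimes y=\max(x,y)$ otherwise. This makes $K$ a semiring, which for $d=1$ is the Boolean semiring.

We use $\oplus$ and $\otimes$ also for matrices over $K$, which we compare entrywise. We write $X[R,C]$ for a submatrix, with $*$ standing for all indices, and $\overline L$ for $[n]\setminus L$. For $\Gamma\subseteq K^{n\times n}$, let $\langle\Gamma\rangle$ be the set of nonempty products of members of $\Gamma$, and let $\Gamma[R,C]=\{G[R,C]\mid G\in\Gamma\}$.

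By the standard estimate for binomial sums, there is a function $\kappa$ with $\kappa(\eta)\to0$ as $\eta\to0$ such that at most $b^{\kappa(\eta)n^2}$ matrices differ from a given one in at most $\eta n^2$ entries.

*Congruence Relations.* Take $d=2$. For $u\in\Sigma^*$, let $M_u[q,r]$ be $2$ if some run from $q$ to $r$ over $u$ visits $F$ (its end points included), $1$ if there are runs but none visits $F$, and $0$ if there is no run. Then $M_{uv}=M_u\otimes M_v$. We consider the following relations.

- The *classical congruence* [14, 16]: $v\sim v'$ iff $M_v=M_{v'}$.
- The subset-based right congruences of [12]: $u\sim^i u'$ iff $\delta(I,u)=\delta(I,u')$, and $v\approx_u v'$ iff $M_v$ and $M_{v'}$ agree on the rows in $\delta(I,u)$.
- The *syntactic congruence* [3]: $v\equiv v'$ iff replacing $v$ by $v'$ never changes the membership in $\mathcal L(\mathcal A)$ of an infinite word $xvyu^\omega$ or $u(xvy)^\omega$.

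Both $\approx_u$ and $\equiv$ are coarser than $\sim$. We write $|{\sim}|$ for the number of classes, or *index*.

*FDFWs.* A family of deterministic finite automata (FDFW) [2] consists of a leading automaton $\mathcal M$ and a progress automaton for each state of $\mathcal M$. It is a *saturated FDFW for* a language $\mathcal L$ if, whenever $v\neq\epsilon$ and the words $u$ and $uv$ lead to the same state of $\mathcal M$, the progress automaton of that state accepts $v$ exactly when $uv^\omega\in\mathcal L$.

*Regular Partitions.* The *density* of a value in a block $R\times C$ of a matrix is the fraction of the block's entries having that value. The block is *$\eta$-regular* if no density changes by more than $\eta$ on passing to a subblock $R'\times C'$ with $|R'|\ge\eta|R|$ and $|C'|\ge\eta|C|$. We use Szemerédi's regularity lemma in its form for edge-coloured bipartite graphs. The parts need not have equal sizes.

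**Theorem 1 ([15, 10]).** *For every $\eta>0$ there is an $m$ such that, for every $n$ and every $M\in K^{n\times n}$, the rows and the columns can each be partitioned into at most $m$ parts so that the blocks that are not $\eta$-regular contain at most $\eta n^2$ entries in total.*

## 3 An Improved Upper Bound for NBWs

In this section we establish the following bound.

**Theorem 2.** *There is an $n_0$ such that every NBW with $n\ge n_0$ states and state-based acceptance, over any alphabet, satisfies $|{\sim}|\le3^{0.9875\,n^2}<2.96^{n^2}$.*

Cutting a word at some position factorizes its matrix as $M=X\otimes Y$. Each state $k$ contributes a column $X[*,k]$, its past, and a row $Y[k,*]$, its future. In Sect. 3.1 we show that, for all but few $M$, one can choose the past or the future of each state so that the chosen vectors have a short joint description. At the start of the word we can choose all pasts, and at its end all futures.

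In Sect. 3.2 we show that few matrices admit a cut at which the choices are mixed. For the remaining matrices, most choices flip across a single letter, and that letter must carry most of the information in $M$. In Sect. 3.3 we see that a letter of an NBW cannot carry enough.

### 3.1 Skeletons of Factorizations

We first bound the two factors from above by matrices from a small fixed set, without enlarging the contribution of any state by much.

**Lemma 1.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a set $\mathcal E\subseteq K^{n\times n}$ with $|\mathcal E|\le b^{\varepsilon n^2}$ and the following property. For all $X,Y\in K^{n\times n}$ there are $\hat X,\hat Y\in\mathcal E$ such that*

1. *$X\le\hat X$ and $Y\le\hat Y$, and*
2. *for each $k\in[n]$, we have $\hat X[i,k]\otimes\hat Y[k,j]\le(X\otimes Y)[i,j]$ for all but at most $\varepsilon n^2$ pairs $(i,j)$.*

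The matrices $\hat X$ and $\hat Y$ are obtained by rounding $X$ and $Y$ up on the parts of a regular partition of their product.

**Definition 1 (Skeleton).** A *skeleton* of a pair $(X,Y)$ of $n\times n$ matrices is a triple $(L,\,X[*,L],\,Y[\overline L,*])$ with $L\subseteq[n]$.

Thus a skeleton lists the pasts of the states in $L$ and the futures of the others. Let $\gamma=1$ if $d=1$ and $\gamma=0.9$ if $d=2$. For $0<\sigma<1$, put
$$\pi=\sigma\cdot\frac{1+\sqrt\sigma}{1-\sqrt\sigma}.$$

**Lemma 2.** *For every $0<\sigma<1$, every $\varepsilon>0$, and all sufficiently large $n$, there are a set $\mathcal X$ of at most $b^{(1-\gamma\sigma+\varepsilon)n^2}$ matrices and a set $\mathcal S$ of at most $b^{(\pi+\varepsilon)n^2}$ triples such that, for all $X,Y\in K^{n\times n}$, either $X\otimes Y\in\mathcal X$ or $(X,Y)$ has a skeleton in $\mathcal S$.*

The set $\mathcal X$ collects two kinds of products. In the first, some state has both a large rounded past and a large rounded future, which forces a large, almost zero-free rectangle in the product. In the second, both factors are cheap to describe in full.

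### 3.2 Counting Products by Rank

Once a skeleton is fixed, the product depends $K$-linearly on the $n^2$ remaining entries of $X$ and $Y$. Counting these entries gives only the trivial bound $b^{n^2}$. We gain by comparing the $K$-linear map with a real one.

For $G\in K^{N\times N}$, let its *lift* $\tilde G$ be the real matrix obtained by replacing each entry $2$ by $N$. Put $S(z)=1+z+\dots+z^d$.

**Lemma 3.** *Let $G\in K^{N\times N}$ and suppose that $\tilde G$ has rank at most $\rho$ over the reals. Then, for every $0<z<1$,*
$$\bigl|\{G\otimes s\mid s\in K^N\}\bigr|\le S(z)^N\,z^{-d\rho/2}.$$

A vector in the image has two descriptions: from below, by columns that generate it, and from above, by constraints on its coordinates. After redundancy is removed, both use linearly independent lines of $\tilde G$. Zero blocks between these lines bound the total weight of the two descriptions by $d\rho$, so one of them is short.

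**Lemma 4.** *Fix a triple $(L,U,W)$ and let $r=|L|$. For every $0<z<1$, the pairs $(X,Y)$ with this skeleton have at most $S(z)^{n^2}z^{-d(n^2-r(n-r))/2}$ distinct products.*

For a suitable $z$, this is exponentially less than $b^{n^2}$ whenever $r/n$ is bounded away from $0$ and $1$.

### 3.3 Products of Letters

We now follow the skeletons along a word.

**Proposition 1.** *Let $0<\tau\le1/3$, $0<\sigma,z<1$, $\theta\ge0$, and $\varepsilon>0$, and put*
$$\varphi=\log S(z)+\frac d2\bigl(1-\tau(1-\tau)\bigr)\log\frac1z .$$
*The following holds for all $n$ that are sufficiently large in terms of these parameters. If a nonempty set $\Gamma\subseteq K^{n\times n}$ satisfies*
$$\log|\Gamma[R,C]|+n\bigl(2n-|R|-|C|\bigr)\le\theta n^2\tag{1}$$
*for all $R,C\subseteq[n]$ with $|R|,|C|>(1-\tau)n$, then*
$$\log|\langle\Gamma\rangle|\le\bigl(\max\{1-\gamma\sigma,\ \varphi+\pi,\ \theta+2\pi\}+\varepsilon\bigr)\,n^2 .$$

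The three terms account for the matrices in $\mathcal X$, the products with a mixed cut, and the products in which the skeleton flips across one letter.

Theorem 2 follows because, with state-based acceptance, the value of a nonzero entry $M_a[q,r]$ of a letter $a$ depends only on $q$ and $r$. The letters therefore have at most $2^{|R||C|}$ restrictions to a block $R\times C$. This is the only property of NBWs that the upper bound uses.

*Remark 1.* The rank inequality for a matrix with a zero block is the one Nisan and Wigderson [13] use in communication complexity. The resulting estimate, which counts vectors with a small digit sum, has the same shape as the final count of Ellenberg and Gijswijt [6]. Rounding on a regular partition, as in Lemma 1, is a standard use of regularity [10].

## 4 An Improved Lower Bound for NBWs

We now show that words can produce exponentially more than $2^{n^2}$ matrices. For $i\neq j$ and $w\in K$, the *addition* $\mathrm{add}(i,j,w)$ is the identity matrix with entry $(i,j)$ replaced by $w$. The *erasure* $\mathrm{erase}(i)$ is the identity matrix with entry $(i,i)$ replaced by $0$.

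Additions easily give arbitrary triangular matrices with unit diagonal. This is not enough, since $3^{n^2/2}<2^{n^2}$. To do better, we let a third of the states send and receive information at the same time.

**Lemma 5.** *Let $k\ge1$, $A=\{1,\dots,2k\}$, and $B=\{2k+1,\dots,3k\}$, and let*
$$\Phi=(A\times B)\cup(B\times A)\cup\{(i,j)\in A\times A\mid j<i\},$$
*so that $|\Phi|=6k^2-k$. For every $f\colon\Phi\to K$, some product of the additions $\mathrm{add}(i,j,f(i,j))$, $(i,j)\in\Phi$, agrees with $f$ on $\Phi$.*

Passing through $B$ does create unwanted runs. We order the additions so that all these runs fall on or above the diagonal of $A\times A$, which a triangular construction gives up anyway.

**Definition 2 (The NBW $\mathcal A_n$).** Let $n\ge13$ and $m=n-9$. The states are the *cells* $0,\dots,m-1$, the states $p_1,\dots,p_4$, and the states $h_0,\dots,h_4$. We also write $p_0$ for cell $0$. The initial states are the cells, and $F=\{h_4\}$. The alphabet is $\{\mathtt r,\mathtt s\}$, and the only transitions are:

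- on $\mathtt s$: $p_e\to p_{e+1}$ and $h_e\to h_{e+1}$ for $0\le e\le3$, and $q\to q$ for each cell $q\neq0$;
- on $\mathtt r$: $q\to(q+1)\bmod m$ for each cell $q$; $\;h_0\to h_0$; $\;p_1\to h_0$; and $x\to1$ for $x\in\{p_1,p_3,p_4,h_3,h_4\}$.

A word $v$ *implements* a matrix $T$ indexed by the cells if every run over $v$ that starts in a cell ends in a cell, and $M_v$ agrees with $T$ on pairs of cells. Concatenations implement products.

**Lemma 6.** *In $\mathcal A_n$, every addition and every erasure on the cells is implemented by a word.*

The letter $\mathtt r$ rotates the cells past position $0$, and the number of preceding letters $\mathtt s$ selects the operation performed there. Erasures let a period test one entry of a matrix, so the differences between the matrices of Lemma 5 are visible in the language.

**Theorem 3.** *Let $n\ge13$ and $k=\lfloor(n-10)/3\rfloor$. For the $n$-state NBW $\mathcal A_n$, which has two letters and one accepting state, there is a set $V$ of $3^{6k^2-k}$ words with the following property. For all distinct $v,v'\in V$ there is a word $y\neq\epsilon$ such that $vy\sim^i v'y\sim^i\epsilon$ and exactly one of $(vy)^\omega$ and $(v'y)^\omega$ is in $\mathcal L(\mathcal A_n)$.*

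*In particular, each of $\sim$, $\approx_\epsilon$, and $\equiv$ has index at least $3^{2n^2/3-O(n)}$, which exceeds $2.08^{n^2}$ for large $n$.*

*Remark 2.* The idea of using one letter to rotate the states past a fixed place, where a second letter acts, appears in the binary lower bound of Fleischer and Kufleitner [7]. Their construction prescribes the entries from one half of the states to the other, about $n^2/4$ in all. They also show that $2^{n^2}$ is the exact worst-case size of a *weakly* recognizing semigroup for an $n$-state NBW. By Theorem 3, the worst case for the syntactic congruence is exponentially larger.

## 5 Connection to FDFWs and Boolean Matrices

The two bounds apply to several representations built from the classical congruence, including ones that depend only on the language.

**Corollary 1.** *For all sufficiently large $n$, the maximum of each of the following quantities, over $n$-state NBWs $\mathcal A$ with state-based acceptance, lies between $2.08^{n^2}$ and $2.96^{n^2}$:*

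1. *the index of $\sim$, the index of $\equiv$, and the largest index of a relation $\approx_u$;*
2. *the least total size of a saturated FDFW for $\mathcal L(\mathcal A)$ whose leading automaton is induced by $\sim^i$;*
3. *the size of the minimal deterministic automaton for $\{u\#v\mid v\ne\epsilon,\ uv^\omega\in\mathcal L(\mathcal A)\}$, where $\#$ is a new letter.*

*This holds both over arbitrary alphabets and over a two-letter alphabet.*

Item 3 concerns the representation of Calbrix, Nivat, and Podelski [5], for which it improves the bound $3^{n^2+O(n)}$ of Kuperberg, Pinault, and Pous [11]. The restriction on the leading automaton in Item 2 is necessary, since the finer leading congruence of [12] yields FDFWs of size $2^{O(n\log n)}$.

For $d=1$, our arguments bound the transition semigroups of nondeterministic automata on finite words.

**Theorem 4.** *For all sufficiently large $n$, every set of at most $2^{n^2/4}$ Boolean $n\times n$ matrices generates fewer than $1.98^{n^2}$ matrices. On the other hand, some two Boolean $n\times n$ matrices generate at least $2^{2n^2/3-O(n)}>1.58^{n^2}$ matrices.*

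*Remark 3.* The study of semigroups generated by two Boolean matrices goes back to Kim and Roush [9]. The best lower bound we know of has exponent about $n^2/4$, see [7]. It is also known that no bounded number of matrices generates all Boolean matrices, see [8]. That fact does not prevent a few generators from producing $2^{n^2-o(n^2)}$ elements, which Theorem 4 rules out.

Finally, we determine when the trivial bound has the right exponent. This happens only if the generators alone already reach that exponent.

**Theorem 5.** *Let $d\in\{1,2\}$. For every $0<\alpha<1$ there is an $\alpha'>0$ such that, for all sufficiently large $n$ and all $\Gamma\subseteq K^{n\times n}$,*
$$|\Gamma|\le b^{(1-\alpha)n^2}\quad\text{implies}\quad|\langle\Gamma\rangle|\le b^{(1-\alpha')n^2}.$$

Thus, even with transition-based acceptance, a family of Büchi automata has classical congruences of index $3^{n^2-o(n^2)}$ only if its alphabets have at least $3^{n^2-o(n^2)}$ letters.

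## 6 Concluding Remarks

For state-based acceptance, the base governing the worst-case index of the classical congruence lies strictly between 2 and 3. One accepting state adds an exponential factor to what reachability can provide, but no arrangement of accepting states makes the three answers independent.

We have not determined the base, nor shown that the $n^2$-th root of the worst-case index converges. We did not optimize the constant $2.96$, and we do not expect it to be tight. We leave open whether the exponent $2/3$ of Lemma 5 is optimal, for NBWs or for boundedly many Boolean matrices.

## References

1. P. A. Abdulla, Y.-F. Chen, L. Clemente, L. Holík, C.-D. Hong, R. Mayr, T. Vojnar. Advanced Ramsey-based Büchi automata inclusion testing. CONCUR 2011.
2. D. Angluin, U. Boker, D. Fisman. Families of DFAs as acceptors of ω-regular languages. *Log. Methods Comput. Sci.* 14(1), 2018.
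3. A. Arnold. A syntactic congruence for rational ω-languages. *Theor. Comput. Sci.* 39, 333–335, 1985.
4. J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1–11, 1962.
5. H. Calbrix, M. Nivat, A. Podelski. Ultimately periodic words of rational ω-languages. MFPS 1993.
6. J. S. Ellenberg, D. Gijswijt. On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression. *Ann. of Math.* 185, 339–343, 2017.
7. L. Fleischer, M. Kufleitner. Operations on weakly recognizing morphisms. DCFS 2016. arXiv:1603.05376.
8. F. Hivert, J. D. Mitchell, F. L. Smith, W. A. Wilson. Minimal generating sets for matrix monoids. arXiv:2012.10323.
9. K. H. Kim, F. W. Roush. Two-generator semigroups of binary relations. *J. Math. Psychology* 17, 236–246, 1978.
10. J. Komlós, M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. *Combinatorics, Paul Erdős is Eighty*, vol. 2, 295–352, 1996.
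11. D. Kuperberg, L. Pinault, D. Pous. Coinductive algorithms for Büchi automata. DLT 2019.
12. Y. Li, Y.-K. Tsay, A. Turrini, M. Y. Vardi, L. Zhang. Congruence relations for Büchi automata. arXiv:2104.03555, 2021.
13. N. Nisan, A. Wigderson. On rank vs. communication complexity. *Combinatorica* 15, 557–565, 1995.
14. A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theor. Comput. Sci.* 49, 217–237, 1987.
15. E. Szemerédi. Regular partitions of graphs. *Problèmes combinatoires et théorie des graphes*, 399–401, 1978.
16. W. Thomas. Automata on infinite objects. *Handbook of Theoretical Computer Science*, vol. B, 133–191, 1990.
17. Y.-K. Tsay, M. Y. Vardi. From Ramsey-based to congruence-based constructions for Büchi complementation. arXiv:2609.06210, 2026.

## A Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 1.** Choose $0<\eta<1$ with $5\eta\le\varepsilon$ and $\kappa(\eta)\le\varepsilon/2$, and let $m$ be given by Theorem 1. Let $\mathcal E$ consist of the matrices that differ in at most $\eta n^2$ entries from a matrix with at most $m$ distinct rows or at most $m$ distinct columns. For large $n$,
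$$|\mathcal E|\le2\,m^n\,b^{mn}\,b^{\kappa(\eta)n^2}\le b^{\varepsilon n^2}.$$

Given $X$ and $Y$, apply Theorem 1 to $M=X\otimes Y$. For a row part $R$ and $k\in[n]$, let $x_{R,k}$ be the largest $x\in K$ such that $X[i,k]\ge x$ for at least $\eta|R|$ indices $i\in R$. Put
$$\hat X[i,k]=\max(X[i,k],\,x_{R,k})\qquad(i\in R).$$
Call $i\in R$ *exceptional for $k$* if $X[i,k]>x_{R,k}$. By the maximality of $x_{R,k}$, at most $\eta n$ rows are exceptional for each $k$. Hence $\hat X\in\mathcal E$. Define $y_{k,C}$, the matrix $\hat Y\in\mathcal E$, and exceptional columns in the same way from $Y$ and the column parts. Item 1 is clear.

For Item 2, fix $k$ and an $\eta$-regular block $R\times C$. Let
$$R'=\{i\in R\mid X[i,k]\ge x_{R,k}\},\qquad C'=\{j\in C\mid Y[k,j]\ge y_{k,C}\}.$$
Then $|R'|\ge\eta|R|$ and $|C'|\ge\eta|C|$, and all entries of $M[R',C']$ are at least $x_{R,k}\otimes y_{k,C}$. By regularity, each of the at most two smaller values has density at most $\eta$ in $R\times C$.

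The inequality in Item 2 can therefore fail only at these at most $2\eta n^2$ entries of regular blocks, at the at most $\eta n^2$ entries of irregular blocks, and at the at most $2\eta n^2$ entries of exceptional rows and columns. The total is at most $\varepsilon n^2$. ∎

**Proof of Lemma 2.** For $x\in K^n$ let $h(x)=\frac1n\sum_i\log(x_i+1)$. Then $0\le h(x)\le1$, and exactly $b^{nh(x)}$ vectors are at most $x$. Choose $\eta>0$ with $2\eta\le\varepsilon/2$ and $\kappa(\eta)\le\varepsilon/2$, and take $\mathcal E$ from Lemma 1 with $\eta$ in place of $\varepsilon$.

*Matrices containing a large rectangle.* Let $\mathcal X_1$ consist of the matrices $M$ for which there are $x,y\in K^n$ with $h(x)h(y)>\sigma$ and $x_i\otimes y_j\le M[i,j]$ for all but at most $\eta n^2$ pairs $(i,j)$. For all $u,v\in K$ we have
$$\log\bigl(b-(u\otimes v)\bigr)\le1-\gamma\log(u+1)\log(v+1).$$
This is immediate when $u\otimes v\in\{0,d\}$. The only other case is $d=2$ and $u=v=1$, where the left side is below $0.631$ and the right side is above $0.641$.

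Summing over all entries, we see that for fixed $x,y$ at most $b^{(1-\gamma h(x)h(y))n^2}$ matrices satisfy $x_i\otimes y_j\le M[i,j]$ everywhere. Thus
$$|\mathcal X_1|\le b^{2n}\,b^{\kappa(\eta)n^2}\,b^{(1-\gamma\sigma)n^2}.$$

*Matrices with cheap factors.* For $(\hat X,\hat Y)\in\mathcal E^2$, let $p_k$ be the smaller and $q_k$ the larger of $h(\hat X[*,k])$ and $h(\hat Y[k,*])$. Let $\bar p$ and $\bar q$ be their averages over $k\in[n]$. Exactly $b^{(\bar p+\bar q)n^2}$ pairs $(X,Y)$ satisfy $X\le\hat X$ and $Y\le\hat Y$. Let $\mathcal X_2$ consist of the products of all these pairs, taken over all $(\hat X,\hat Y)\in\mathcal E^2$ with $\bar p+\bar q\le1-\sigma$. Then $|\mathcal X_2|\le b^{(1-\sigma+2\eta)n^2}$. Hence $\mathcal X=\mathcal X_1\cup\mathcal X_2$ has the required size for large $n$.

*Skeletons.* For each $(\hat X,\hat Y)\in\mathcal E^2$ with $\bar p\le\pi$, let
$$L=\{k\mid h(\hat X[*,k])\le h(\hat Y[k,*])\},$$
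and put into $\mathcal S$ all triples $(L,U,W)$ with $U\le\hat X[*,L]$ and $W\le\hat Y[\overline L,*]$. There are $b^{\bar pn^2}$ of them, so $|\mathcal S|\le b^{(\pi+2\eta)n^2}$.

Now suppose that $X\otimes Y\notin\mathcal X$, and take $\hat X,\hat Y$ from Lemma 1. Since the product is not in $\mathcal X_1$, we have $p_kq_k\le\sigma$ for every $k$, and hence $p_k\le\sqrt\sigma$. Therefore
$$p_k=p_kq_k+p_k(1-q_k)\le\sigma+\sqrt\sigma\,(1-q_k).$$
Since the product is not in $\mathcal X_2$, we have $1-\bar q<\sigma+\bar p$. Averaging gives $\bar p\le\sigma+\sqrt\sigma(\sigma+\bar p)$, that is, $\bar p\le\pi$. So $(X,Y)$ has a skeleton in $\mathcal S$. ∎

**Proof of Lemma 3.** Call $s\in K^N$ *irredundant for $G$* if replacing any one nonzero coordinate of $s$ by $0$ changes $G\otimes s$. Write $|s|$ for the ordinary sum of the coordinates of $s$, and $\mathbf d$ for the vector $(d,\dots,d)$.

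*Step 1: if $s$ is irredundant for $G$, then the columns of $\tilde G$ indexed by the support $J$ of $s$ are linearly independent.* For each $j\in J$ there is a row $e(j)$ in which $G[e(j),j]\otimes s_j$ is positive and larger than $G[e(j),j']\otimes s_{j'}$ for all $j'\neq j$. These rows are pairwise distinct.

Lift elements of $K$ by $\tilde0=0$, $\tilde1=1$, $\tilde2=N$. The real product $\tilde u\tilde v$ equals $u\otimes v$ if $u\otimes v\le1$, and it is at least $N$ if $u\otimes v=2$. Consider the real square matrix
$$\bigl(\tilde G[e(j),j']\,\tilde s_{j'}\bigr)_{j,j'\in J}.$$
Each diagonal entry is positive and at least $N$ times every other entry in its row. A row has at most $N-1$ other entries, all nonnegative. So the matrix is strictly diagonally dominant, and hence nonsingular. This proves Step 1.

*Step 2: two descriptions.* For $g,x,y\in K$, inspection of the cases gives
$$g\otimes x\le y\iff x\le d-\bigl(g\otimes(d-y)\bigr).$$
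Consequently, for all $s,\mu\in K^N$,
$$G\otimes s\le\mu\iff s\le\mathbf d-\bigl(G^{\mathsf T}\otimes(\mathbf d-\mu)\bigr).\tag{2}$$

Let $\Omega=\{G\otimes s\mid s\in K^N\}$ and $\mu\in\Omega$. Choose a vector $s(\mu)$ that is irredundant for $G$ and satisfies $G\otimes s(\mu)=\mu$. Let $\nu=G^{\mathsf T}\otimes(\mathbf d-\mu)$. By setting coordinates of $\mathbf d-\mu$ to $0$ one at a time, choose a vector $t(\mu)$ that is irredundant for $G^{\mathsf T}$ and satisfies $G^{\mathsf T}\otimes t(\mu)=\nu$.

Clearly $s(\mu)$ determines $\mu$. By (2), we have both $s(\mu)\le\mathbf d-\nu$ and $G\otimes(\mathbf d-\nu)\le\mu$. It follows that $\mu=G\otimes(\mathbf d-\nu)$. So $t(\mu)$ also determines $\mu$.

*Step 3: $|s(\mu)|+|t(\mu)|\le d\rho$.* For $1\le c\le d$ let
$$J_c=\{j\mid s(\mu)_j\ge c\},\qquad E_c=\{e\mid t(\mu)_e\ge d+1-c\}.$$
If $e\in E_c$, then $t(\mu)_e\neq0$, so $\mu_e=d-t(\mu)_e<c$. Hence $G[e,j]=0$ for all $j\in J_c$.

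By Step 1 applied to $G^{\mathsf T}$, the rows of $\tilde G$ in $E_c$ are independent. The projection of the column space of $\tilde G$ to the coordinates $E_c$ therefore has rank $|E_c|$. Its kernel contains the columns in $J_c$, which are independent by Step 1. Thus $|E_c|+|J_c|\le\rho$. Summing over $c$ proves Step 3.

*Step 4.* Both descriptions are injective, so the Cauchy–Schwarz inequality gives
$$|\Omega|\,z^{d\rho/2}\le\sum_{\mu\in\Omega}z^{|s(\mu)|/2}z^{|t(\mu)|/2}\le\Bigl(\sum_{s\in K^N}z^{|s|}\Bigr)^{1/2}\Bigl(\sum_{t\in K^N}z^{|t|}\Bigr)^{1/2}=S(z)^N.\qquad∎$$

**Proof of Lemma 4.** Put $P=X[*,\overline L]$ and $Z=Y[L,*]$. Then
$$X\otimes Y=(U\otimes Z)\oplus(P\otimes W).$$
The pair $(P,Z)$ has $N=n^2$ entries, and so does the product. The right side is therefore $G\otimes s$, where $s$ lists the entries of $P$ and $Z$, and each entry of $G\in K^{N\times N}$ is $0$ or an entry of $U$ or $W$.

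The lift $\tilde G$ is the matrix of the real map $(P,Z)\mapsto\tilde UZ+P\tilde W$, where $U$ and $W$ are lifted by $2\mapsto N$. Every matrix $H$ in its image satisfies $x^{\mathsf T}Hy=0$ whenever $x^{\mathsf T}\tilde U=0$ and $\tilde Wy=0$. Since $U$ has $r$ columns and $W$ has $n-r$ rows, these vectors $x$ and $y$ range over spaces of dimension at least $n-r$ and $r$, respectively. This gives $r(n-r)$ independent linear conditions on $H$. Apply Lemma 3 with $\rho=n^2-r(n-r)$. ∎

**Proof of Proposition 1.** Take $\mathcal X$ and $\mathcal S$ from Lemma 2, with $\varepsilon/3$ in place of $\varepsilon$. Let $\mathrm{Id}$ be the identity matrix. Add to $\mathcal S$ two triples: the one with $L=[n]$ and $U=\mathrm{Id}$, and the one with $L=\emptyset$ and $W=\mathrm{Id}$. In each, the remaining matrix is empty.

Let $M=G_1\otimes\dots\otimes G_\ell\notin\mathcal X$ with all $G_t\in\Gamma$. For $0\le t\le\ell$, put
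$$X_t=G_1\otimes\dots\otimes G_t,\qquad Y_t=G_{t+1}\otimes\dots\otimes G_\ell,$$
where an empty product is $\mathrm{Id}$. Each pair $(X_t,Y_t)$ has a skeleton $(L_t,U_t,W_t)\in\mathcal S$, and we may take $L_0=[n]$ and $L_\ell=\emptyset$.

*Case 1: $\tau n\le|L_t|\le(1-\tau)n$ for some $t$.* Then $|L_t|(n-|L_t|)\ge\tau(1-\tau)n^2$. By Lemma 4, at most $|\mathcal S|\,b^{\varphi n^2}$ matrices $M$ fall under this case.

*Case 2: there is no such $t$.* Then some $t\ge1$ satisfies $|L_{t-1}|>(1-\tau)n$ and $|L_t|<\tau n$. Put $R=L_{t-1}$ and $C=\overline{L_t}$. Expand
$$M=\bigoplus_{k,l}X_{t-1}[*,k]\otimes G_t[k,l]\otimes Y_t[l,*],$$
and collect the terms with $k\notin R$, those with $l\notin C$, and those with $(k,l)\in R\times C$. The first two groups overlap, which is harmless because $\oplus$ is idempotent. We obtain
$$M=\bigl(X_{t-1}[*,\overline R]\otimes W_{t-1}\bigr)\oplus\bigl(U_t\otimes Y_t[\overline C,*]\bigr)\oplus\bigl(U_{t-1}\otimes G_t[R,C]\otimes W_t\bigr).$$
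Hence $M$ is determined by two members of $\mathcal S$, one member of $\Gamma[R,C]$, and the $n(2n-|R|-|C|)$ entries of $X_{t-1}[*,\overline R]$ and $Y_t[\overline C,*]$. By (1), at most $|\mathcal S|^2\,b^{\theta n^2}$ matrices fall under this case.

Altogether,
$$|\langle\Gamma\rangle|\le|\mathcal X|+|\mathcal S|\,b^{\varphi n^2}+|\mathcal S|^2\,b^{\theta n^2},$$
which gives the claim for large $n$. ∎

**Proof of Theorem 2.** Let $d=2$ and $\Gamma=\{M_a\mid a\in\Sigma\}$, so that $|{\sim}|\le|\langle\Gamma\rangle|+1$. A nonzero entry $M_a[q,q']$ equals $2$ if $q\in F$ or $q'\in F$, and $1$ otherwise. Hence $|\Gamma[R,C]|\le2^{|R||C|}$.

Take $\tau=1/3$. For $|R|=rn$ and $|C|=cn$, the left side of (1) is at most $(rc\log2+2-r-c)\,n^2$. This expression decreases in both $r$ and $c$ on $[0,1]$. Its coefficient at $r=c=2/3$ is $\frac49\log2+\frac23<0.9471$, so (1) holds with $\theta=0.9471$.

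Take $\sigma=1/64$ and $z=0.7$. Then $\pi=9/448<0.0201$ and $\varphi=\log2.19+\frac79\log\frac{10}7<0.9661$. The three terms in Proposition 1 satisfy
$$1-\gamma\sigma<0.9860,\qquad\varphi+\pi<0.9862,\qquad\theta+2\pi<0.9873.$$
With $\varepsilon=10^{-4}$ we obtain $|{\sim}|\le3^{0.9875\,n^2}$ for large $n$, uniformly in the automaton and its alphabet. Finally, $\log2.96>0.9877$. ∎

### A.2 Proofs in Section 4

**Proof of Lemma 5.** The size of $\Phi$ is $4k^2+k(2k-1)=6k^2-k$. Multiply the additions in rounds $i=1,\dots,2k$. Round $i$ consists of

1. $\mathrm{add}(i,j,f(i,j))$ for all $j\in B$ and for all $j\in A$ with $j<i$, followed by
2. $\mathrm{add}(j,i,f(j,i))$ for all $j\in B$.

An off-diagonal entry $(i,j)$ of the product is the $\oplus$-sum, over all chains of additions $i=i_0\to i_1\to\dots\to i_r=j$ occurring in this order, of the $\otimes$-product of their weights.

For $i\in A$, all additions out of $i$ occur in part 1 of round $i$. All additions into $i$ occur in part 2 of that round or in later rounds. So no chain has an intermediate index in $A$. Moreover, no addition joins two indices of $B$.

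Hence a chain of length at least two has the form $i\to j\to i'$ with $i,i'\in A$ and $j\in B$. Its additions belong to rounds $i$ and $i'$, so $i\le i'$ and $(i,i')\notin\Phi$. For a position $(i,j)\in\Phi$, the only chain is thus the single addition of weight $f(i,j)$. ∎

**Proof of Lemma 6.** For $0\le e\le4$, the *block* $\mathtt s^e\mathtt r$ takes each cell $q\neq0$ to $(q+1)\bmod m$ without visiting $F$. From cell $0$ and from $h_0$, it reaches the following states.

| $e$ | from cell $0$ | from $h_0$ |
|---|---|---|
| 0 | $1$ | $h_0$ |
| 1 | $1$ and $h_0$ | none |
| 2 | none | none |
| 3 | $1$ | $1$ |
| 4 | $1$ | $1$, through $h_4$ |

Only the run from $h_0$ for $e=4$ visits $F$.

Let $T(i,e)$ be the concatenation of $m$ blocks, numbered from $0$, in which block number $(m-i)\bmod m$ is $\mathtt s^e\mathtt r$ and all others are $\mathtt r$. When the special block begins, the run from cell $i$ is in cell $0$. The run from every other cell is unaffected and returns to its starting cell at the end of $T(i,e)$. So $T(i,2)$ implements $\mathrm{erase}(i)$.

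Now let $w\in\{1,2\}$ and consider $T(i,1)\,T(j,2+w)$. Every cell has a run back to itself that avoids $F$. The only other run from a cell starts in $i$, enters $h_0$ in the first special block, and waits there until the second. It then joins the run of cell $j$, visiting $F$ exactly when $w=2$. So this word implements $\mathrm{add}(i,j,w)$. The empty word implements $\mathrm{add}(i,j,0)$. ∎

**Proof of Theorem 3.** Since $3k\le m-1$, the sets $A$ and $B$ of Lemma 5 consist of cells other than $0$. By Lemmas 5 and 6, for each $f\colon\Phi\to\{0,1,2\}$ there is a word $v_f$ implementing a matrix $T_f$ that agrees with $f$ on $\Phi$, and with the identity matrix in row $0$ and in column $0$. Let $V$ be the set of these $3^{6k^2-k}$ words.

For $(i,j)\in\Phi$ and $w\in\{1,2\}$, let $y$ implement the following sequence: erase all cells other than $0$ and $j$; apply $\mathrm{add}(j,i,w)$; erase $j$; apply $\mathrm{add}(0,q,1)$ for every cell $q\neq0$. The resulting matrix has $1$ throughout row $0$, has $w$ at position $(j,i)$, and is zero elsewhere.

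In the matrix implemented by $v_fy$, row $0$ therefore consists of ones, which gives $\delta(I,v_fy)=I$. In a row $q\neq0$, the only entry that may be nonzero is $T_f[q,j]\otimes w$, in column $i$.

Observe a run over $(v_fy)^\omega$ at the ends of the periods. Either it is always in cell $0$, and then it never visits $F$, or it is eventually always in cell $i$. As $i$ is initial,
$$(v_fy)^\omega\in\mathcal L(\mathcal A_n)\iff f(i,j)\otimes w=2.$$

Given $f\neq f'$, choose $(i,j)\in\Phi$ with, say, $f(i,j)<f'(i,j)$. Take $w=2$ if $f(i,j)=0$, and $w=1$ if $f(i,j)=1$. Then $(v_{f'}y)^\omega$ is accepted and $(v_fy)^\omega$ is not.

It follows that the words of $V$ are pairwise inequivalent under $\equiv$, and hence under $\sim$. They are also inequivalent under $\approx_\epsilon$, since their matrices differ in rows of initial states. Finally, $6k^2-k=\frac23n^2-O(n)$, and $3^{2/3}>2.08$ because $2.08^3<9$. ∎

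### A.3 Proofs in Section 5

**Proof of Corollary 1.** The relations $\equiv$ and $\approx_u$ are coarser than $\sim$. Membership of $uv^\omega$ in $\mathcal L(\mathcal A)$ depends only on $\delta(I,u)$ and $M_v$. So the automata in Items 2 and 3 can be built with $O(2^n\,|{\sim}|)$ states. By Theorem 2, this is less than $2.96^{n^2}$ for large $n$.

The lower bounds in Item 1 are part of Theorem 3. For Item 2, the words $vy$ and $v'y$ of that theorem both loop on the initial leading state. Its progress automaton accepts exactly one of them, so $v$ and $v'$ reach different states. For Item 3, the suffix $y$ separates $\#v$ from $\#v'$. ∎

**Proof of Theorem 4.** Apply Proposition 1 with $d=1$, $\tau=1/3$, $\sigma=1/64$, and $z=7/11$. If $|\Gamma|\le2^{n^2/4}$, then (1) holds with $\theta=\frac14+\frac23=\frac{11}{12}$. We have $\pi<0.0201$ and $\varphi=\log\frac{18}{11}+\frac7{18}\log\frac{11}7<0.9641$. Thus
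$$1-\gamma\sigma<0.9844,\qquad\varphi+\pi<0.9842,\qquad\theta+2\pi<0.9569.$$
Since $\log1.98>0.985$, the upper bound follows.

For the lower bound, take the Boolean transition matrices of the two letters of $\mathcal A_n$. The words $v_f$ with $f\colon\Phi\to\{0,1\}$ have $2^{6k^2-k}$ distinct Boolean matrices, and at most one of these words is empty. Finally, $2^{2/3}>1.58$. ∎

**Proof of Theorem 5.** We may assume that $\Gamma\neq\emptyset$. Take $\tau=\alpha/3$. Then (1) holds with $\theta=1-\alpha+2\tau<1$.

As a function of $z$, the quantity $\varphi$ equals $1$ at $z=1$, and its derivative there is $d\,\tau(1-\tau)/(2\ln b)>0$. So we can fix $z<1$ with $\varphi<1$. Next choose $\sigma>0$ so small that $\varphi+\pi<1$ and $\theta+2\pi<1$. All three terms in Proposition 1 are now less than $1$ and depend only on $\alpha$ and $d$. A sufficiently small $\varepsilon$ completes the proof. ∎
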